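\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}

\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\d{\mathrm{d}}
\def\e{\mathrm{e}}
\def\1{{\bf 1}}
\def\L{\mathsf{L}}
\def\A{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Estimating long memory in random-coefficient AR(1) panels\\ with arbitrary cross-sectional dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the tail index $\beta$ at the unit root of the autoregressive coefficient from $N$ random-coefficient AR(1) series of length $T$. The innovations of each series are mixing in time, and the dependence between the innovations of different series is unrestricted. For a threshold $\delta$ with $T\delta/\ln N\to\infty$, our estimator is asymptotically equivalent to the Goldie--Smith estimator computed from the unobserved coefficients. No statistic has this property unless $T\delta\to\infty$, even for independent Gaussian series. The central limit theorem of Leipus, Philippe, Pilipauskait\.e and Surgailis (2020) requires serially independent innovations with one common factor, $\beta>1$, and at least $T\gg N\delta^{\beta-2}$. We extend their main theorem on noisy observations by showing that an antisymmetric part of the noise may vanish arbitrarily slowly. The noise is made antisymmetric by passing each series through an artificial AR(1) filter, which commutes with the true one.
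\end{abstract}

\section{Introduction}

A standard model for a large population of heterogeneous units followed over time is the panel of random-coefficient AR(1), or RCAR(1), processes
\begin{equation}\label{rcar}
X_i(t)=a_iX_i(t-1)+\zeta_i(t),\qquad t=1,\dots,T,\quad i=1,\dots,N.
\end{equation}
The coefficients $a_i\in(0,1)$ are i.i.d.\ and independent of the innovations, and their density is of order $(1-x)^{\beta-1}$ near $x=1$. The exponent $\beta$ governs the memory of the aggregated series. Long memory arises for $1<\beta<2$ if the units are independent \citep{gra}, and for $1/2<\beta<1$ if they share their innovations \citep{zaf}.

Were the coefficients known, one could estimate $\beta$ from those exceeding $1-\delta$ by the estimator $\beta_N$ of \citet{gs}, whose error is of order $(N\delta^\beta)^{-1/2}$. \citet{lpps}, henceforth LPPS, applied this estimator to noisy values $\widehat a_i$. Their main theorem states that its limit law is preserved when the noise is small enough. They deduced a central limit theorem for panels with $\beta>1$ whose innovations are independent in time and contain one common shock. Their conditions force $T\gg N\delta^{\beta-2}$, hence $T\gg N$ when $\beta<2$. \citet{cov} point out that these conditions are stringent. We know of no later published improvement.

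Subsequent work on extremes of estimated quantities also seeks conditions under which the errors are negligible. See \citet{gsu} for regression residuals, \citet{mor} for unit-specific parameters in panels, and \citet{pe1,pe2} for general approximation errors. For central features of the distribution of a unit-specific parameter, \citet{oy} and \citet{jw} allow larger errors by correcting the bias. They rely on independence of the units, which makes the remaining error average out.

Cross-sectional dependence is an obstacle to both approaches. Near the threshold, the usual estimate of $1-a_i$ has a relative error of order $(T\delta)^{-1/2}$. This exceeds the target accuracy $(N\delta^\beta)^{-1/2}$ when $T\ll N\delta^{\beta-1}$. Common shocks move the errors of many units together, so there is no reason for them to average out.

This paper removes the obstacle without modelling the dependence. Theorem~\ref{thm:1} contains the main theorem of LPPS, and admits in addition an antisymmetric noise which may vanish at any rate. Theorem~\ref{thm:2}, our main result, uses it to give a panel estimator which differs from $\beta_N$ by $o_p((N\delta^\beta)^{-1/2})$. It holds for any dependence between the innovation sequences of different units, for serially dependent innovations with unit-specific laws, and for every $\beta>0$. The only condition on the length is $T\delta/\ln N\to\infty$. By Proposition~\ref{prop:low}, this is necessary apart from the logarithm. Whether the logarithm can be removed is left open.

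The idea is as follows. We filter $X_i$ once more, with an artificial coefficient $a'$. Up to initial effects the result is $(1-a'\L)^{-1}(1-a_i\L)^{-1}\zeta_i$, where $\L$ is the lag operator. For every path $\zeta_i$, this series is symmetric in $a_i$ and $a'$. So is any estimate of the distance between the two roots that is computed from it. We give this distance the sign of $a_i-a'$. Its error then cancels exactly when $a'$ is averaged over the same power law as $a_i$. The cancellation takes place conditionally on all the innovations, so their joint law plays no role.

The use of artificial variables exchangeable with the real ones is reminiscent of knockoffs \citep{bc} and of noise-contrastive estimation \citep{gh}. To determine the sign we use three classical devices: inversion of a test \citep{ar}, residual autocorrelations \citep{bp}, and a median over blocks \citep{ny}.

Section~\ref{sec2} treats the general problem with noise and Section~\ref{sec3} the panel. All theorems are proved in Section~\ref{sec4}. The letters $C,c$ denote positive constants which may vary between occurrences and never depend on $N$ or $i$. We write $\to_p$ and $\to_d$ for convergence in probability and in distribution, $\|\cdot\|_r$ for the $L^r(\P)$ norm, and $x_+=\max\{x,0\}$.

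\section{Estimation of the tail parameter from noisy comparisons}\label{sec2}

We keep the second-order condition of LPPS, but allow any positive index.

\medskip\noindent{\bf (G)} The $a_i\in(0,1)$ are i.i.d. Near $1$ they have a density
$$g(x)=\kappa\beta(1-x)^{\beta-1}\big(1+O((1-x)^\nu)\big),\qquad x\to1-,$$
where $\beta,\nu,\kappa>0$.

\medskip
A number $b_0\in(0,\beta)$ is taken as known; in the setting of LPPS one may use $b_0=1$. The threshold $\delta=\delta_N\to0$ satisfies
\begin{equation}\label{delta}
k:=N\delta^\beta\to\infty,\qquad k\delta^{2\nu}=O(1).
\end{equation}
Put $u_i:=(1-a_i)/\delta$. The Goldie--Smith estimator is
$$\beta_N:=\frac{K_N}{D_N},\qquad K_N:=\sum_{i=1}^N\1(u_i<1),\qquad D_N:=\sum_{i=1}^N\1(u_i<1)\ln(1/u_i).$$
It can be obtained by comparing each $u_i$ with artificial values $v\in(0,1)$. Indeed, for $h(u,v):=\1(u<1)\ln(v/u)$ we have
\begin{equation}\label{psi0}
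\Psi^0_N(b):=\sum_{i=1}^N\int_0^1h(u_i,v)v^{b-1}\d v=\frac{D_N}{b}-\frac{K_N}{b^2},
\end{equation}
and $\beta_N$ is the zero of this function.

Suppose that we observe only noisy versions $H_i(v)$ of the comparisons $h(u_i,v)$. Define
\begin{equation}\label{est}
\Psi_N(b):=\sum_{i=1}^N\int_0^1H_i(v)v^{b-1}\d v,\qquad
\widehat\beta_N:=\inf\{b\ge b_0:\Psi_N(b)\ge0\},
\end{equation}
and $\widehat K_N:=\widehat\beta_N^{\,3}\,\Psi_N'(\widehat\beta_N)$. These statistics may be given any value on the event where they are undefined or infinite, whose probability will tend to zero. We assume that
$$H_i(v)=h_i(u_i,v)+R_i(v)$$
for jointly measurable random functions $h_i$ and $R_i$, depending on $N$, with the following properties.

\medskip\noindent{\bf (H1)} The family $(h_1,\dots,h_N)$ is independent of $(a_1,\dots,a_N)$. Moreover $|h_i|\le|h|$, and $h_i(u,v)=-h_i(v,u)$ for $u,v\in(0,1)$.

\medskip\noindent{\bf (H2)} $N^{-1}\sum_{i=1}^N\E|h_i(u,v)-h(u,v)|\to0$ for almost all $(u,v)\in(0,1)^2$.

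\medskip\noindent{\bf (H3)} $\sum_{i=1}^N\int_0^1|R_i(v)|v^{b_0-1}\d v=o_p(\sqrt k)$.

\medskip
The $h_i$ may depend on one another in any way, and no rate is required in (H2).

\begin{theorem}\label{thm:1}
Assume (G), \eqref{delta} and (H1)--(H3). Then
\begin{equation}\label{equiv}
\sqrt k\,(\widehat\beta_N-\beta_N)\to_p0,\qquad \sqrt k\,(\widehat\beta_N-\beta)=O_p(1),\qquad \widehat K_N/k\to_p\kappa .
\end{equation}
If also $k\delta^{2\nu}\to0$, then
\begin{equation}\label{clt}
\sqrt k\,(\widehat\beta_N-\beta)\to_d{\cal N}(0,\beta^2/\kappa).
\end{equation}
\end{theorem}

\begin{remark}
Theorem 2 of LPPS is covered by the case $h_i=h$. There $\beta>1$, and the $a_i$ in $\beta_N$ are replaced by $\widetilde a_i=\min\{\widehat a_i,1-\delta^r\}$ with $r>1$. It is assumed that $\P(|\widehat a_i-a_i|>\varepsilon)\le\chi\varepsilon^{-p}+\chi'$ for $\varepsilon\in(0,1)$. With $\gamma:=(\chi\delta^{-p-\beta})^{1/(p+1)}$, their rate conditions read $k\to\infty$, $k\delta^{2\nu}\to0$ and
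\begin{equation}\label{old}
\sqrt k\,\big\{\delta^{(r-1)\beta}+(\gamma+\chi'\delta^{-\beta})|\ln\delta|\big\}\to0 .
\end{equation}
Take $H_i(v)=h(\widetilde u_i,v)$ with $\widetilde u_i=(1-\widetilde a_i)/\delta$. Then $\widehat\beta_N$ is the maximum of their estimator and $b_0$. To check (H3), let $P_i(x)$ be the probability that $\1(\widetilde u_i<x)\ne\1(u_i<x)$. Since $h(u,v)=\1(u<1)\ln v+\int_0^1\1(u<x)\,\d x/x$,
$$\E\int_0^1|R_i(v)|v^{b_0-1}\d v\le C\Big(P_i(1)+\int_0^1P_i(x)\frac{\d x}{x}\Big).$$
For $x\le\delta^{r-1}$ we have $P_i(x)\le C(\delta x)^\beta$. For $\delta^{r-1}<x\le1$,
$$P_i(x)\le\P(|u_i-x|\le\gamma)+\P(|\widehat a_i-a_i|>\gamma\delta)\le C\gamma\delta^\beta+\chi'.$$
Thus \eqref{old} implies (H3). In their theorem all the noise is placed in $R_i$. In the next section practically all of it is placed in $h_i$.
\end{remark}

\section{Estimation of the tail parameter for a panel of dependent series}\label{sec3}

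We observe $Y_i(t)=\mu_i+\sigma_iX_i(t)$ for $1\le t\le T$ and $1\le i\le N$, with $X_i$ as in \eqref{rcar}. The levels $\mu_i$ and scales $\sigma_i>0$ are unknown and arbitrary, possibly random. We assume the following for some constants $p>1$ and $C_0,c_0>0$.

\medskip\noindent{\bf (P1)} The array $\{\zeta_i(t):t\in\Z,\ i\le N\}$ is independent of $(a_1,\dots,a_N)$.

\medskip\noindent{\bf (P2)} Each sequence $\zeta_i$ is strictly stationary and centred, with $\E|\zeta_i(0)|^{2p}\le C_0$ and $\sum_{t\in\Z}\E\zeta_i(0)\zeta_i(t)=1$. Its strong mixing coefficients satisfy $\alpha_i(t)\le C_0\e^{-c_0t}$.

\medskip\noindent{\bf (P3)} $\P(\max_{i\le N}|X_i(0)|>N^{C_0})\to0$.

\medskip
Condition (P2) concerns one unit at a time. The joint law of $\zeta_1,\dots,\zeta_N$ is otherwise arbitrary and may change with $N$. Any number of factors, clusters of any size and network dependence are all allowed. The unit long-run variance merely fixes the meaning of $\sigma_i$.

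Condition (P3) holds for the stationary solution, after enlarging $C_0$. Indeed, in that case $\E(1-a_i)|X_i(0)|\le C$, and $\min_i(1-a_i)\ge N^{-2/\beta}$ with probability tending to one.

We construct $H_i$ in three steps. Put
$$s:=\lceil1/\delta\rceil,\quad m:=2\lceil\ln N\rceil+1,\quad M:=\min\Big\{s,\Big\lfloor\frac{T}{3ms}\Big\rfloor\Big\},\quad n:=3mMs\le T,\quad \epsilon:=M^{-1/2}.$$
Under the conditions of Theorem~\ref{thm:2}, $M\to\infty$.

\medskip\noindent{\it A test for residuals.} For two lists of $M$ numbers with means $\overline U,\overline V$, let
$$\widehat c_d(U,V):=\frac1{M-d}\sum_{l=1}^{M-d}(U_l-\overline U)(V_{l+d}-\overline V),\qquad d=0,1,2.$$
Call $\{(l-1)s+1,\dots,ls\}$ the $l$th \emph{cell}. For $j=1,\dots,m$, the $j$th \emph{block} consists of the $M$ cells with $(m+2j-1)M<l\le(m+2j)M$. Thus the blocks lie in $(n/3,n]$ and are separated by gaps of length $Ms$.

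For a sequence $e$, let $S^j(e)$ be the list of its sums over the cells of block $j$, each divided by $\sqrt s$. Put $\Gamma_{j,d}(e):=\widehat c_d(S^j(e),S^j(e))$ and
$$q_j(e):=|\Gamma_{j,1}(e)|+|\Gamma_{j,2}(e)|-\frac{\Gamma_{j,0}(e)}{\ln M},\qquad q(e):=\operatorname{median}\{q_1(e),\dots,q_m(e)\}.$$
A positive value of $q(e)$ is evidence of correlation at lags of order $1/\delta$. Adding a constant to $e$ does not change $q(e)$.

\medskip\noindent{\it Separating two roots.} Let $F_x:=1-(1-\delta x)\L$ for $x\in[0,1/\delta]$. For a sequence $Z$ put $|Z|_*:=\max_{n/3\le t\le n}|Z(t)-Z(n/3)|$ and
$$\pi(Z;x,y):=\min\Big\{1,\ \frac{n^5\,q(F_xF_yZ)_+}{|Z|_*^2}\Big\},\qquad 0/0:=0 .$$
This is a continuous substitute for the indicator that $(x,y)$ is rejected as the pair of rescaled roots of $Z$. For $\tau\in(\epsilon,1)$ define
\begin{align*}
\A_\tau&:=\{(x,y):\ \epsilon<\min\{x,y\}<\tau<\max\{x,y\}<1\},\\
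\omega(Z;\tau)&:=\min\{\pi(Z;x,y):\ (x,y)\in[0,1/\delta]^2\setminus\A_\tau\}.
\end{align*}
So $\omega(Z;\tau)>0$ only if every pair that is not rejected has one member in $(\epsilon,\tau)$ and the other in $(\tau,1)$.

\medskip\noindent{\it The comparisons.} For $v\in(0,1)$ let $Z_i^v(0):=0$ and
$$Z_i^v(t):=(1-\delta v)Z_i^v(t-1)+Y_i(t)-Y_i(1),\qquad 1\le t\le n.$$
Set
\begin{equation}\label{H}
H_i(v):=\int_\epsilon^1\sgn(v-\tau)\,\omega(Z_i^v;\tau)\,\frac{\d\tau}{\tau}.
\end{equation}
This statistic does not depend on $\mu_i$ or $\sigma_i$. Note that $\omega$ treats both roots of $Z_i^v$ as unknown, although $v$ is known. This preserves the symmetry between $u_i$ and $v$.

\begin{theorem}\label{thm:2}
Assume (G), (P1)--(P3), \eqref{delta} and
\begin{equation}\label{T}
T\delta/\ln N\to\infty .
\end{equation}
Then the estimator defined by \eqref{est} and \eqref{H} satisfies \eqref{equiv}. If also $N\delta^{\beta+2\nu}\to0$, then
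$$\sqrt{N\delta^\beta}\,(\widehat\beta_N-\beta)\to_d{\cal N}(0,\beta^2/\kappa).$$
\end{theorem}

The choice $\delta=N^{-1/(\beta+2\nu)}$ is allowed in \eqref{equiv}. It gives the rate $N^{-\nu/(\beta+2\nu)}$, which is the best attainable one for observed coefficients \citep{hw}.

\begin{remark}
Theorem~\ref{thm:2} applies whenever the panel result of LPPS does. Their innovations are $\ell_i\eta(t)+\ell_i'\xi_i(t)$, where $\eta$ and the $\xi_i$ are standardized i.i.d.\ sequences with $2p$ moments. These sequences, the loadings and the coefficients are independent. Conditionally on the loadings, (P1)--(P3) hold with $\sigma_i^2=\ell_i^2+(\ell_i')^2$.

Their growth condition implies $T^{\min\{p-1,p/2\}}\delta^{p+\beta}/k^{(p+1)/2}\to\infty$. Whatever $p$ is, this gives $T\delta^2/k\to\infty$. Hence \eqref{T} holds, because $1/\delta\ge cN^{1/(\beta+2\nu)}$.

For example, let $\beta=3/2$, $\nu=1$ and $\delta=N^{-0.3}$. LPPS need at least $T\gg N^{1.15}$, while \eqref{T} asks for $T\gg N^{0.3}\ln N$. If the innovations are serially correlated, the sample autocorrelation used by LPPS is in general inconsistent for $a_i$, and their noise condition fails however large $T$ is.
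\end{remark}

The standard error needs no adjustment for dependence. The next statement follows from Theorem~\ref{thm:2} and Slutsky's lemma.

\begin{corollary}
Let the assumptions of Theorem~\ref{thm:2} hold with $N\delta^{\beta+2\nu}\to0$, and fix $\beta_*>0$. Then $\widehat K_N^{1/2}(\widehat\beta_N-\beta_*)/\widehat\beta_N$ converges in distribution to ${\cal N}(0,1)$ if $\beta=\beta_*$. It tends in probability to $+\infty$ if $\beta>\beta_*$, and to $-\infty$ if $\beta<\beta_*$.
\end{corollary}

Comparing this statistic with a lower normal quantile gives a consistent test of $\beta\ge\beta_*$ with the correct asymptotic level. The case $\beta_*=2$ is the hypothesis tested by LPPS. The case $\beta_*=1$, the boundary of long memory under common innovations, lies outside their assumptions.

Finally, \eqref{T} cannot be weakened by more than the logarithm.

\begin{proposition}\label{prop:low}
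Assume (G), (P1) and \eqref{delta}. Let the $\zeta_i(t)$ be i.i.d.\ ${\cal N}(0,1)$ over both indices, and let $Y_i=X_i$ be the stationary solution. If some statistics $\beta_N^*$ of the panel satisfy $\sqrt k(\beta_N^*-\beta_N)\to_p0$, then $T\delta\to\infty$.
\end{proposition}

\begin{remark}
Proposition~\ref{prop:low} concerns equivalence with $\beta_N$, which is a stronger property than having the same rate. All our results are asymptotic and use a deterministic threshold. The tuning sequences were chosen to keep the proofs short, and we make no claim about their performance in finite samples.
\end{remark}

\section{Proofs}\label{sec4}

Throughout, $N$ is large. By (G), the density of $u_i$ on $(0,1)$ is
\begin{equation}\label{dens}
\kappa\beta\delta^\beta u^{\beta-1}(1+O(\delta^\nu)),\qquad\text{uniformly in }u.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
We first recall the behaviour of $\beta_N$. Let $\psi(u):=\1(u<1)(1+\beta\ln u)$, so that $\beta_N-\beta=D_N^{-1}\sum_i\psi(u_i)$. By \eqref{dens},
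$$N\E\psi(u_1)=O(k\delta^\nu),\qquad N\operatorname{Var}\psi(u_1)\sim\kappa k,\qquad N\E\psi(u_1)^4=O(k).$$
Chebyshev's inequality gives $K_N/k\to_p\kappa$ and $D_N/k\to_p\kappa/\beta$. Hence
\begin{equation}\label{lin}
\sqrt k(\beta_N-\beta)=\frac{\beta}{\kappa\sqrt k}\sum_{i=1}^N\psi(u_i)+o_p(1)=O_p(1).
\end{equation}
If $k\delta^{2\nu}\to0$, this converges to ${\cal N}(0,\beta^2/\kappa)$ by Lyapunov's theorem. It therefore suffices to prove \eqref{equiv}.

Put $d_i:=h_i-h$ and $\Delta_N:=\Psi_N-\Psi_N^0$. The function $d_i$ vanishes for $u\ge1$. On $(0,1)^2$ it is antisymmetric and bounded by $2|\ln(v/u)|$. By (H2) and dominated convergence,
\begin{equation}\label{dom}
\frac1N\sum_{i=1}^N\int_0^1\!\!\int_0^1\E\big[|d_i(u,v)|+d_i(u,v)^2\big]u^{\beta-1}v^{b_0-1}\d u\,\d v\to0 .
\end{equation}
Together with \eqref{dens} and (H3), this shows that $\sum_i\int_0^1(|d_i(u_i,v)|+|R_i(v)|)v^{b_0-1}\d v=o_p(k)$. With $b_1:=(b_0+\beta)/2$, it follows that
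\begin{equation}\label{unif}
\sup_{b\ge b_0}|\Delta_N(b)|+\sup_{b\ge b_1}|\Delta_N'(b)|=o_p(k).
\end{equation}

At $b=\beta$ we need a better bound. Let $\xi_i:=\int_0^1d_i(u_i,v)v^{\beta-1}\d v$, and let ${\cal H}$ be the $\sigma$-field generated by $h_1,\dots,h_N$. By (H1), the $\xi_i$ are conditionally independent given $\cal H$. Antisymmetry gives
$$\int_0^1\!\!\int_0^1d_i(u,v)(uv)^{\beta-1}\d u\,\d v=0 .$$
So only the error term in \eqref{dens} contributes to the conditional mean:
$$|\E[\xi_i\mid{\cal H}]|\le C\delta^{\beta+\nu}\int_0^1\!\!\int_0^1|d_i(u,v)|(uv)^{\beta-1}\d u\,\d v .$$
By \eqref{dom} and \eqref{delta}, $\sum_i\E\,|\E[\xi_i\mid{\cal H}]|=o(k\delta^\nu)=o(\sqrt k)$. Conditional independence, the Cauchy--Schwarz inequality and \eqref{dom} also give
$$\E\Big(\sum_i(\xi_i-\E[\xi_i\mid{\cal H}])\Big)^2\le\sum_i\E\xi_i^2=o(k).$$
Using (H3) once more, we obtain
\begin{equation}\label{key}
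\Delta_N(\beta)=o_p(\sqrt k).
\end{equation}

By \eqref{psi0} and \eqref{unif}, $\Psi_N(b)/k\to_p\kappa(b-\beta)/(\beta b^2)$ uniformly in $b\ge b_0$. Thus $\widehat\beta_N\to_p\beta$, and by continuity $\Psi_N(\widehat\beta_N)=0$ with probability tending to one. Then \eqref{psi0}, \eqref{unif} and \eqref{key} yield
$$D_N\widehat\beta_N^{-2}(\widehat\beta_N-\beta_N)=-\Delta_N(\widehat\beta_N)=o_p(\sqrt k)+o_p(k)\,|\widehat\beta_N-\beta| .$$
Since $|\widehat\beta_N-\beta|\le|\widehat\beta_N-\beta_N|+O_p(k^{-1/2})$, the first two claims in \eqref{equiv} follow. The third follows from $\widehat K_N=2K_N-\widehat\beta_ND_N+o_p(k)$.
\end{proof}

The proof of Theorem~\ref{thm:2} uses three propositions, stated under the assumptions of that theorem. Each involves a single unit. We have
\begin{equation}\label{sizes}
M\to\infty,\qquad M\le s,\qquad 1\le\delta s\to1,\qquad N^c\le s\le n\le N^C .
\end{equation}
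We use three standard facts about mixing sequences.
\begin{itemize}
\item Two variables bounded by $1$, determined by parts of $\zeta_i$ at distance $t$, have covariance at most $4\alpha_i(t)$ in absolute value \citep[Section 1.2.2]{dou}.
\item By Davydov's inequality (same reference), $\rho_i(t):=\E\zeta_i(0)\zeta_i(t)$ satisfies $|\rho_i(t)|\le C\e^{-c|t|}$.
\item A centred, not necessarily stationary, sequence $(\xi_t)$ with mixing coefficients at most $C_0\e^{-c_0t}$ satisfies, for $2<r<r'$,
\begin{equation}\label{ros}
\Big\|\sum_{t=1}^s\xi_t\Big\|_r\le C\sqrt s\,\max_t\|\xi_t\|_{r'},
\end{equation}
where $C$ depends only on $r,r',C_0,c_0$ \citep[Theorem 4.1]{sy}.
\end{itemize}

\begin{proposition}\label{prop:lln}
Let $f,\tilde f$ be nonrandom sequences, depending on $N$, with $|f(j)|+|\tilde f(j)|\le C\e^{-cj/s}$ for $j\ge0$. Put $U_l:=s^{-1/2}\sum_{j\ge0}f(j)\zeta_i(ls-j)$, and define $V_l$ in the same way from $\tilde f$. Let $d\in\{0,1,2\}$.

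(i) There is $\theta>0$ such that $\E|\widehat c_d(U,V)-\E U_0V_d|\le CM^{-\theta}$.

(ii) Suppose that, for almost every $z>0$, $f(j)\to\varphi(z)$ and $\tilde f(j)\to\tilde\varphi(z)$ whenever $j/s\to z$. Then $\E U_0V_d\to\int_0^\infty\varphi(z)\tilde\varphi(z+d)\,\d z$, uniformly in $i$.
\end{proposition}

\begin{proof}
(i) Write $U_l=\sum_{j\ge0}U_{l,j}$, where $U_{l,j}$ collects the innovations in cell $l-j$. Split $V_l$ likewise. By \eqref{ros} with $r=p+1$ and $r'=2p$,
$$\|U_{l,j}\|_{p+1}+\|V_{l,j}\|_{p+1}\le C\e^{-cj}.$$
Fix $j,j'$ and put $J:=j+j'$. The sequence $W_l:=U_{l,j}V_{l+d,j'}$ is stationary, and $w:=\|W_0\|_{(p+1)/2}\le C\e^{-cJ}$. Moreover, $W_l$ is determined by the cells $l-J,\dots,l+2$.

Let $W_l':=W_l\1(|W_l|\le M^{1/4}w)$. Then $\E|W_l-W_l'|\le wM^{-(p-1)/8}$. By the covariance bound for bounded variables, the average of $W_1',\dots,W_{M-d}'$ has variance at most $Cw^2(J+1)M^{-1/2}$. Summing over $j,j'$ gives
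$$\E\Big|\frac1{M-d}\sum_{l=1}^{M-d}U_lV_{l+d}-\E U_0V_d\Big|\le CM^{-\theta},\qquad\theta:=\min\Big\{\frac{p-1}8,\frac14\Big\}.$$

It remains to account for the centring. In a sum of at most $M$ distinct $U_l$, each innovation has a coefficient $O(s^{-1/2})$, and the absolute coefficients add up to $O(M\sqrt s)$. Since $\sum_t|\rho_i(t)|\le C$, such a sum has variance $O(M)$. The same holds for $V$. Hence centring changes the average by $O(1/M)$ in $L^1$.

(ii) Extend $\tilde f$ by zero to negative arguments. Then
\begin{equation}\label{covform}
\E U_0V_d=\sum_{t\in\Z}\rho_i(t)\,\frac1s\sum_{j\ge0}f(j)\tilde f(j+ds+t).
\end{equation}
The factor multiplying $\rho_i(t)$ is bounded and does not depend on $i$. For each fixed $t$ it converges to the stated integral. Now use $|\rho_i(t)|\le C\e^{-c|t|}$ and $\sum_t\rho_i(t)=1$.
\end{proof}

Call block $j$ \emph{good} for unit $i$ if $q_j(\zeta_i)\le0$ and $\Gamma_{j,0}(\zeta_i)\ge1/2$. Let $E_i$ be the event that more than half of the blocks are good. It depends only on $\zeta_i$, and it implies $q(\zeta_i)\le0$.

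\begin{proposition}\label{prop:valid}
$\sum_{i=1}^N\P(E_i^c)\to0$.
\end{proposition}

\begin{proof}
Take $f(j)=\tilde f(j)=\1(j<s)$. Then \eqref{covform} becomes
$$\sum_t\rho_i(t)(1-|ds+t|/s)_+=\1(d=0)+O(1/s).$$
By Proposition~\ref{prop:lln}(i), stationarity and $M\le s$, we get $\E|\Gamma_{j,d}(\zeta_i)-\1(d=0)|\le CM^{-\theta}$. So each block is bad with probability at most $\vartheta:=CM^{-\theta}\ln M\to0$.

The blocks are more than $s$ time units apart. By repeated use of the definition of $\alpha_i$, any given $(m+1)/2$ blocks are all bad with probability at most $\vartheta^{m/2}+mC_0\e^{-c_0s}$. Therefore
$$\P(E_i^c)\le(4\vartheta)^{m/2}+2^mmC_0\e^{-c_0s}.$$
This is $o(1/N)$, because $2\ln N\le m\le C\ln N$ and $s\ge N^c$.
\end{proof}

For $u,v\in(0,1)$ introduce the stationary sequence
$$Z_i^{u,v}(t):=F_u^{-1}F_v^{-1}\zeta_i(t)=\sum_{l\ge0}w_l\,\zeta_i(t-l),\qquad w_l:=\sum_{j=0}^l(1-\delta u)^j(1-\delta v)^{l-j}.$$
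Almost surely the series converges for all $u,v$ at once. It is a function of $\zeta_i$ alone, and
\begin{equation}\label{sym}
Z_i^{u,v}=Z_i^{v,u}.
\end{equation}

\begin{proposition}\label{prop:power}
For fixed $0<u<\tau<v<1$, we have $\min_{i\le N}\P\big(\omega(Z_i^{u,v};\tau)=1\big)\to1$.
\end{proposition}

\begin{proof}
Constants in this proof may depend on $u,\tau,v$, but not on $x,y\in[0,1/\delta]$. Put
$$A:=\frac{(x-u)(y-u)}{v-u},\qquad B:=\frac{(x-v)(y-v)}{u-v},\qquad\Lambda:=1+|A|+|B| .$$
Then
\begin{equation}\label{pf}
(z+x)(z+y)=(z+u)(z+v)+A(z+v)+B(z+u).
\end{equation}
The set $\A_\tau$ contains fixed neighbourhoods of $(u,v)$ and $(v,u)$. The roots of a monic polynomial depend continuously on its coefficients, so
\begin{equation}\label{away}
|A|+|B|\ge c\Lambda\qquad\text{for }(x,y)\notin\A_\tau .
\end{equation}

As $F_x=(1-\L)+x\delta\L$, identity \eqref{pf} gives $F_xF_y=F_uF_v+A\delta\L F_v+B\delta\L F_u$. Hence
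\begin{equation}\label{res}
F_xF_yZ_i^{u,v}=\zeta_i+A\,\delta\L F_u^{-1}\zeta_i+B\,\delta\L F_v^{-1}\zeta_i .
\end{equation}
The normalized cell sums of the three sequences on the right have the form considered in Proposition~\ref{prop:lln}. Their weights are $\1(j<s)$, $f_u(j)$ and $f_v(j)$, where
$$f_u(j):=\delta\sum_{0\le l<\min\{j,s\}}(1-\delta u)^{j-1-l}\le C\e^{-uj/s}.$$
The limits of these weights are $\varphi_0:=\1_{(0,1)}$, $\varphi_u(z):=\int_0^{\min\{z,1\}}\e^{-u(z-t)}\d t$ and $\varphi_v$.

Put $\varphi:=\varphi_0+A\varphi_u+B\varphi_v$ and $\gamma_d:=\int_0^\infty\varphi(z)\varphi(z+d)\,\d z$. Expand $\Gamma_{j,d}$ bilinearly according to \eqref{res}, and apply Proposition~\ref{prop:lln} to each of the nine terms. This gives
\begin{equation}\label{approx}
|\Gamma_{j,d}(F_xF_yZ_i^{u,v})-\gamma_d|\le\Lambda^2\eta_{ij},\qquad d=0,1,2,
\end{equation}
where the variables $\eta_{ij}$ do not depend on $(x,y)$ and $\max_{i,j}\E\eta_{ij}\to0$. Clearly $\gamma_0\le C\Lambda^2$.

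Next we bound $|\gamma_1|+|\gamma_2|$ from below. By \eqref{pf}, the Laplace transform of $\varphi$ is
$$\widehat\varphi(z)=\frac{1-\e^{-z}}{z}\,\frac{(z+x)(z+y)}{(z+u)(z+v)} .$$
Since $x,y\ge0$, both $\widehat\varphi(u)$ and $\widehat\varphi(v)$ are at least $c(1+x)(1+y)$, and hence at least $c\Lambda$. For $z\ge1$ we have $\varphi_0(z)=0$ and $\varphi_u(z)=u^{-1}(\e^u-1)\e^{-uz}$. Therefore
$$\gamma_d=A\,\frac{\e^u-1}{u}\,\widehat\varphi(u)\,\e^{-ud}+B\,\frac{\e^v-1}{v}\,\widehat\varphi(v)\,\e^{-vd},\qquad d=1,2 .$$
The vectors $(\e^{-u},\e^{-2u})$ and $(\e^{-v},\e^{-2v})$ are linearly independent. With \eqref{away}, we conclude that for some $c_1>0$
$$|\gamma_1|+|\gamma_2|\ge c\Lambda(|A|+|B|)\ge c_1\Lambda^2\qquad\text{for }(x,y)\notin\A_\tau .$$

If $\eta_{ij}\le c_1/8$, then \eqref{approx} and $\ln M\to\infty$ give $q_j(F_xF_yZ_i^{u,v})\ge c_1/2$ for all $(x,y)\notin\A_\tau$. The expected fraction of blocks with $\eta_{ij}>c_1/8$ tends to zero uniformly in $i$. By Markov's inequality, with probability tending to one uniformly in $i$,
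$$\inf_{(x,y)\notin\A_\tau}q(F_xF_yZ_i^{u,v})\ge c_1/2 .$$
Finally, $\sum_lw_l=(\delta^2uv)^{-1}$ implies $\|Z_i^{u,v}(t)\|_2\le Cs^2$. So $\E|Z_i^{u,v}|_*^2\le Cns^4=o(n^5)$, and the claim follows from the definitions of $\pi$ and $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
By invariance we may take $\mu_i=0$ and $\sigma_i=1$. We verify (H1)--(H3) for
$$h_i(u,v):=\1_{E_i}\,\sgn(v-u)\int_\epsilon^1\omega(Z_i^{u,v};\tau)\frac{\d\tau}{\tau},\qquad u,v\in(0,1),$$
with $h_i(u,v):=0$ for $u\ge1$, and $R_i(v):=H_i(v)-h_i(u_i,v)$.

\smallskip\noindent{\it Condition (H1).} Each $h_i$ is a function of $\zeta_i$, so (P1) gives the required independence. Antisymmetry follows from \eqref{sym}. Since $F_uF_vZ_i^{u,v}=\zeta_i$, on $E_i$ we have $\pi(Z_i^{u,v};u,v)=0$ for all $u,v$. Hence, on $E_i$,
\begin{equation}\label{supp}
0\le\omega(Z_i^{u,v};\tau)\le\1((u,v)\in\A_\tau).
\end{equation}
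Only values of $\tau$ between $u$ and $v$ contribute to $h_i$, so $|h_i|\le|h|$.

\smallskip\noindent{\it Condition (H2).} By antisymmetry we may fix $u<v$. Once $\epsilon<u$, \eqref{supp} gives
$$|h_i(u,v)-h(u,v)|=\int_u^v\big(1-\1_{E_i}\,\omega(Z_i^{u,v};\tau)\big)\frac{\d\tau}{\tau}.$$
Take expectations and average over $i$. The result tends to zero by Propositions~\ref{prop:valid} and~\ref{prop:power} and dominated convergence.

\smallskip\noindent{\it Condition (H3).} Let $\Omega_N$ be the event that, for every $i\le N$,
$$E_i\text{ occurs},\qquad|X_i(0)|\le N^{C_0},\qquad|\zeta_i(t)|\le N(1+|t|)\ \text{ for all }t\in\Z.$$
Proposition~\ref{prop:valid}, (P3), Chebyshev's inequality and a union bound give $\P(\Omega_N)\to1$. The rest of the argument is deterministic and takes place on $\Omega_N$.

For $t\ge2$ we have $F_{u_i}F_vZ_i^v(t)=\zeta_i(t)-\delta u_iX_i(1)$, which is $\zeta_i$ plus a constant. Thus $\pi(Z_i^v;u_i,v)=0$. As $(u_i,v)\in[0,1/\delta]^2$, it follows that $\omega(Z_i^v;\tau)=0$ unless $(u_i,v)\in\A_\tau$. In the latter case $\sgn(v-\tau)=\sgn(v-u_i)$. Together with \eqref{supp}, this shows that $R_i(v)=0$ unless $u_i,v\in(\epsilon,1)$, and that otherwise
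\begin{equation}\label{R}
|R_i(v)|\le\ln(1/\epsilon)\,\sup_{x,y}\big|\pi(Z_i^v;x,y)-\pi(Z_i^{u_i,v};x,y)\big| .
\end{equation}

Let $u_i,v\in(\epsilon,1)$. Solving the two recursions, with $u=u_i$ in $w_l$, gives
$$Z_i^v(t)-Z_i^{u_i,v}(t)+\frac{X_i(1)}{\delta v}=a_iw_{t-1}X_i(0)+\frac{(1-\delta v)^t}{\delta v}X_i(1)-\sum_{l\ge t}w_l\,\zeta_i(t-l).$$
Here $w_l\le(l+1)\e^{-\epsilon\delta l}$. By \eqref{sizes}, the quantities $n$, $1/\delta$ and $1/\epsilon$ are at most $N^C$. So for $t\le n$ the right side is at most $N^C\e^{-\epsilon\delta t}$ in absolute value. For $t\ge n/3$ we have $\epsilon\delta t\ge m\sqrt M\ge\sqrt M\ln N$. Since $|\cdot|_*$ ignores additive constants,
\begin{equation}\label{close}
|Z_i^v-Z_i^{u_i,v}|_*\le N^{C-\sqrt M}.
\end{equation}

It remains to bound the sensitivity of $\pi$. For any $Z$ and $x,y\in[0,1/\delta]$, the centred entries of $S^j(F_xF_yZ)$ are linear in $Z$ and bounded by $8\sqrt s\,|Z|_*$. The median is Lipschitz for the maximum norm. Hence
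$$|q(F_xF_yZ)-q(F_xF_yZ')|\le Cs\,(|Z|_*+|Z'|_*)\,|Z-Z'|_* .$$
The function $q$ is homogeneous of degree two. If $|Z|_*$ and $|Z'|_*$ are positive, we may apply the last bound to $Z/|Z|_*$ and $Z'/|Z'|_*$ and obtain
\begin{equation}\label{lip}
|\pi(Z;x,y)-\pi(Z';x,y)|\le Cn^5s\,|Z-Z'|_*/|Z'|_* .
\end{equation}
Let $Z$ be either $Z_i^v$ or $Z_i^{u_i,v}$, and let $j$ be a good block. Then
$$1/2\le\Gamma_{j,0}(\zeta_i)=\Gamma_{j,0}(F_{u_i}F_vZ)\le64s|Z|_*^2,$$
so $|Z|_*\ge(128s)^{-1/2}$. Now \eqref{R}--\eqref{lip} give $\sup_{i,v}|R_i(v)|\le N^{C-\sqrt M}$ on $\Omega_N$. As $M\to\infty$, (H3) holds. Theorem~\ref{thm:1} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Suppose that $T\delta\le C$ along a subsequence, and restrict attention to it. Given the panel and the $u_i$, draw $u_1',\dots,u_N'$ independently, with $u_i'$ following the conditional law of $u_i$ given $Y_i=(Y_i(1),\dots,Y_i(T))$. The panel has the same joint law with $(u_i')$ as with $(u_i)$. So $\beta_N^*$ is also within $o_p(k^{-1/2})$ of the Goldie--Smith estimator computed from the $u_i'$. By \eqref{lin},
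$$\Sigma_N:=k^{-1/2}\sum_{i=1}^N(\psi(u_i)-\psi(u_i'))\to_p0 .$$
The summands are i.i.d.\ and centred, with second and fourth moments $O(\delta^\beta)$. Hence $\E\Sigma_N^4\le C$, and uniform integrability gives $\E\Sigma_N^2\to0$. With $\overline\psi(Y_1):=\E[\psi(u_1)\mid Y_1]$, this means that
\begin{equation}\label{contra}
\E\big(\psi(u_1)-\overline\psi(Y_1)\big)^2=o(\delta^\beta).
\end{equation}

Let $Q_u$ be the law of $Y_1$ given $u_1=u$, and let $u\in(1/4,1/2)$. The ratio of the stationary variances under $Q_u$ and $Q_{2u}$ lies in $[1,2]$. The chain rule for the Kullback--Leibler divergence therefore gives
$$\operatorname{KL}(Q_u,Q_{2u})\le C+\frac{(T-1)(\delta u)^2}{2(1-(1-\delta u)^2)}\le C+T\delta\le C.$$
By the inequality $\int\min\{\d P,\d Q\}\ge\frac12\e^{-\operatorname{KL}(P,Q)}$ \citep[Lemma 2.6]{tsy}, the laws $Q_u$ and $Q_{2u}$ share a mass of at least $c$. Since $\psi(2u)-\psi(u)=\beta\ln2$,
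$$\int(\psi(u)-\overline\psi)^2\,\d Q_u+\int(\psi(2u)-\overline\psi)^2\,\d Q_{2u}\ge c .$$
By \eqref{dens}, the density of $u_1$ is at least $c\delta^\beta$ on $(1/4,1)$. Integrating over $u\in(1/4,1/2)$ shows that the left side of \eqref{contra} is at least $c\delta^\beta$, a contradiction.
\end{proof}

\end{document}
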